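# HistoryCross: Spectrally Accurate Communication from Logarithmically Many Past Minibatch Gradients

Claude

*Autonomous unpublished manuscript*

## Abstract

Distributed optimizers such as StructMuon compress each gradient in bases taken from earlier steps. How much is lost by choosing the bases before the gradient is seen? We answer this for minibatch gradients, modeled as sums of independent $m\times n$ matrices whose fluctuations have spectral norm at most $\rho$. The mean and covariance are arbitrary, and no spectral gap is assumed.

Let $d=m+n$. We show that the leading $q$ singular vectors of $O(\log d)$ past gradients define a cross-shaped linear projection that is accurate for a new gradient of the same distribution. With high probability, its spectral error is at most $O(\sqrt{\log d})$ times the expected error of a fresh rank-$q$ SVD, plus $O(\rho\log d)$. The resulting protocol, HistoryCross, uses one all-reduce of $O(qd\log d)$ values per step and no SVD. It keeps this guarantee along adaptive training trajectories, up to an explicit drift term.

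History is necessary for this accuracy. For $n\times n$ matrices, a linear sketch chosen independently of the data needs $n^2/\operatorname{polylog}n$ values, and so does a square core. For $q=\sqrt n$, our number of past gradients is optimal up to a $\log\log n$ factor. The results are theoretical, and the constants are large.

## 1 Introduction

Muon (Jordan et al., 2024) updates a weight matrix by orthogonalizing its momentum. In data-parallel training, the workers must first average their gradients. Compression is most convenient when it is linear and fixed in advance, because one all-reduce then produces the compressed average.

StructMuon (Anonymous, 2027) obtains such a compressor from optimizer history. It extracts left and right bases from past states and transmits an $r\times r$ core, together with a sparse residual. Its experiments indicate that these bases are informative, but its theory explains this only in part. The contraction lemma holds equally for arbitrary bases, and the convergence theorem leaves the omitted gradient as an explicit term. The comparison with a rank-$q$ SVD concerns a reference matrix that has the same polar factor as the old momentum and a nearly flat spectrum. Can history compete with a fresh SVD without such conditions, and can it do something that no history-free sketch can?

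There is an apparent obstacle. A gradient can have low rank while its singular vectors change completely between minibatches. Consider $G=xe_1^\top+e_1y^\top$ with fresh random vectors $x,y$. No small subspace contains its columns, and none contains its rows. Nevertheless, $G$ is always supported on one fixed row and one fixed column.

Our main finding is that minibatch gradients always behave approximately like this example. Whatever a truncated SVD can remove is close to a fixed *cross* of row and column directions, and logarithmically many past gradients reveal such a cross. We prove this in the spectral norm, which controls the error of a smoothed Muon update (Remark 1).

The proof tracks the matrix variance of the noise outside the current cross. Four gradients, combined with fourth roots of unity, bound this variance independently of the size of the original noise. Each further constant-size group of gradients then shrinks the excess variance by a constant factor.

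Our contributions are as follows. The upper bounds assume independent, bounded per-example fluctuations.

- **Predictable subspaces.** At a fixed iterate, $O(\log d)$ past gradients match a fresh SVD in spectral norm, up to a factor $O(\sqrt{\log d})$ and a per-example term (Theorem 1). Enlarging the rank by a polylogarithmic factor gives relative error $1+\varepsilon$ in every fixed Schatten norm, again with a per-example term (Corollary 1).
- **HistoryCross algorithm.** We obtain the bases from the same all-reduce that carries the gradient. The spectral guarantee holds along adaptive trajectories, with an additive term for drift over $O(\log^2 d)$ steps (Theorem 2).
- **Lower bounds.** On some minibatch distribution, any given data-independent linear sketch of comparable size has error larger by a factor $\sqrt n/\operatorname{polylog}n$ (Theorem 4). The cross shape, the per-example term and a nearly logarithmic history are also necessary (Proposition 1).

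## 2 Related Work

PowerSGD (Vogels et al., 2019) warm-starts subspace iteration and uses two dependent all-reduces per gradient. GaLore (Zhao et al., 2024) reuses a one-sided basis, while TSR-Adam (Dang et al., 2026) and StructMuon reuse a two-sided core. The cross projection is not new. It is the tangent-space projection of dynamical low-rank approximation (Koch & Lubich, 2007), which MoFaSGD (Mahdavinia & Mahdavi, 2025) applies with momentum bases. MoFaSGD compares it with other projections built from the same bases. Our comparator chooses new bases after seeing the gradient.

Li et al. (2026) show that momentum recovers the singular subspaces of a coherent signal by opening a spectral gap. Thomas (2026) reports that language-model gradients have no gap at the usual cutoff, so their leading subspaces are not identifiable. Our guarantee covers noise as well as signal and does not require any subspace to be identifiable.

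Random linear sketches already give near-optimal low-rank approximation in Frobenius norm (Clarkson & Woodruff, 2009), so we claim no payload advantage in that norm. Spectral accuracy is usually obtained through repeated products with the same matrix (Halko et al., 2011). Li & Woodruff (2016) prove quadratic lower bounds for sketching the spectral norm, and Kacham & Woodruff (2023) prove round lower bounds for adaptive measurements. Theorem 4 is an elementary variant of these spiked-matrix arguments in which the decoder knows the distribution.

The algebraic ancestor of Theorem 1 is due to Flanders (1962): a linear space of matrices of rank at most $q$ lies in the cross of any of its members of maximal rank. The noncommutative Khintchine inequalities (Lust-Piquard & Pisier, 1991; Pisier & Ricard, 2017) split a random series into row and column parts, and Pisier and Ricard use complex convexity to do so. These inequalities control the norm of the whole series. We control the error after truncation and construct the splitting from a few samples. Our first proof stage combines the classical log-determinant potential of the complex Grassmannian with a standard leave-one-out argument.

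## 3 The Proposed Algorithm

### 3.1 The cross projection

We treat one $m\times n$ block and put $d=m+n$. We write $\|\cdot\|$ for the spectral norm, $\|\cdot\|_p$ for the Schatten norms, and $\sigma_1\ge\sigma_2\ge\cdots$ for singular values. For $U,V$ with orthonormal columns, let $P=I-UU^\top$ and $Q=I-VV^\top$. The *cross projection* is

$$\Pi(G)=G-PGQ=U(U^\top G)+P(GV)V^\top .$$

It is determined by the linear messages $U^\top G$ and $GV$. For bases with at most $r$ columns, these contain at most $rd$ values. The map $\Pi$ is an orthogonal projector in the Frobenius inner product. StructMuon's residual channel can therefore be added, and its contraction lemma remains valid.

We measure how well a pair of bases fits a matrix by

$$\operatorname{lev}(G;U,V)=\max\{\|PG\|,\|GQ\|\}.$$

For the leading $q$ singular vectors of $G$, this *level* equals $\sigma_{q+1}(G)$.

### 3.2 The HistoryCross algorithm

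Fix $2\le q\le\min(m,n)/2$ and $\delta\in(0,1/2)$. Set

$$\Lambda=\log(d/\delta),\qquad K=101\,\lceil\log_2(144d^2/\delta)\rceil .$$

Let $\ell$ be the smallest odd integer that is at least $\log_2(6\sqrt d)$. Every $\ell$ steps, each worker stores its current gradient. The next $\ell$ all-reduces also carry a subspace iteration on the average of these stored gradients. Below, $\operatorname{orth}$ returns an orthonormal basis of the column space.

**Algorithm 1** HistoryCross

Start with empty bases $U,V$ and an empty list. At step $t=0,1,\dots$:

1. Each worker $i$ computes its gradient $G_i^t$.
2. If $\ell$ divides $t$, each worker stores $S_i\leftarrow G_i^t$. Fresh standard Gaussian matrices $\tilde U\in\mathbb R^{m\times2q}$ and $\tilde V\in\mathbb R^{n\times2q}$ are drawn from shared randomness.
3. One all-reduce averages $(U^\top G_i^t,\ G_i^tV,\ S_i\tilde V,\ S_i^\top\tilde U)$. Write $G^t$ and $S$ for the averages of the $G_i^t$ and the $S_i$.
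4. Each worker passes $\widehat G^t=\Pi(G^t)$ to the optimizer.
5. Each worker sets $(\tilde U,\tilde V)\leftarrow(\operatorname{orth}(S\tilde V),\operatorname{orth}(S^\top\tilde U))$.
6. If $\ell$ divides $t+1$, append $(\tilde U,\tilde V)$ to the list and keep its last $K$ pairs. Let $U$ and $V$ be orthonormal bases of the spans of the listed left and right matrices.

Each step communicates at most $2q(K+1)d$ values in each direction. Each worker stores one additional dense matrix and the listed bases. We assume exact arithmetic.

## 4 Theory

### 4.1 Setup and assumptions

Let $\mathcal F_t$ be the history before the sampling at step $t$. The iterate $X^t$ may be any $\mathcal F_t$-measurable variable, so the optimizer is unrestricted. The letter $C$ denotes an absolute constant. Appendix A contains all proofs.

**Assumption 1 (Minibatch gradients).** *We have $G^t=G(X^t,\zeta^t)$, where*

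$$G(X,\zeta)=\sum_{b=1}^Bg_b(X,\zeta_b),\qquad \|g_b(X,\zeta_b)-\mathbb E\,g_b(X,\zeta_b)\|\le\rho .$$

*The examples $\zeta_1,\dots,\zeta_B$ are independent. Each batch $\zeta^t$ is a copy of $\zeta$ that is independent of $\mathcal F_t$.*

The examples need not be identically distributed, so workers may hold different data. If $G$ averages $B$ gradients of spectral norm at most $g_{\max}$, then we can take $\rho=2g_{\max}/B$. By comparison, minibatch noise scales as $B^{-1/2}$.

**Assumption 2 (Drift).** *For every $t$ and every batch $\zeta$, $\|G(X^{t+1},\zeta)-G(X^t,\zeta)\|\le\Delta$.*

If the per-example gradients are $L_0$-Lipschitz and the steps have length at most $\eta$, then we can take $\Delta=L_0\eta$.

### 4.2 History bases compete with a fresh SVD

We first fix the iterate. Let $G_1,\dots,G_K,G$ be independent copies of $G(X,\zeta)$. A *basis rule* assigns bases $(U_a,V_a)$ to $G_a$ without seeing later gradients. Formally, there is a filtration $(\mathcal H_a)$ such that $(G_a,U_a,V_a)$ is $\mathcal H_a$-measurable, $G_a$ is independent of $\mathcal H_{a-1}$, and $G$ is independent of $\mathcal H_K$.

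**Theorem 1 (Spectral prediction).** *Suppose Assumption 1 holds, and the basis rule satisfies*

$$\mathbb E[\operatorname{lev}(G_a;U_a,V_a)\mid\mathcal H_{a-1}]\le\theta\qquad(1\le a\le K).$$

*Let $\Pi$ be the cross projection for the spans of $U_1,\dots,U_K$ and of $V_1,\dots,V_K$. With probability at least $1-\delta$,*

$$\|G-\Pi(G)\|\le C\big(\theta\sqrt\Lambda+\rho\Lambda\big).$$

*In particular, the leading $q$ singular vectors of the past gradients give $\theta=\mathbb E\,\sigma_{q+1}(G)$.*

The quantity $\mathbb E\sigma_{q+1}(G)$ is the expected spectral error of the best rank-$q$ approximation chosen after seeing $G$. Neither $K$ nor the error bound depends on the leading $q$ singular values.

**Corollary 1 (Relative error).** *Suppose Assumption 1 holds. Fix $1\le p<\infty$, $\varepsilon>0$ and a target rank $q_0\ge1$, and let $\tau(G)=\sum_{j>q_0}\sigma_j(G)^p$. In Theorem 1, use the leading $q\ge q_0+q_0(2C\sqrt\Lambda)^p/\varepsilon$ singular vectors. With probability at least $1-\delta$,*

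$$\|G-\Pi(G)\|_p^p\le\tau(G)+\varepsilon\,\mathbb E\tau(G)+q_0(2C\rho\Lambda)^p .$$

We now let the iterate move. Put $s(X)=\mathbb E_\zeta\,\sigma_{q+1}(G(X,\zeta))$ and $W=(K+1)\ell=O(\Lambda\log d)$.

**Theorem 2 (One all-reduce per step).** *Suppose Assumptions 1 and 2 hold. For each $t\ge K\ell$, with probability at least $1-\delta$, Algorithm 1 satisfies*

$$\|G^t-\widehat G^t\|\le C\Big(\sqrt\Lambda\,\big(s(X^t)+W\Delta\big)+\rho\Lambda\Big).$$

Replacing $\delta$ by $\delta/T$ makes the bound simultaneous over $T$ steps.

**Remark 1 (The Muon update).** The smoothed polar map $O_\gamma(M)=M(M^\top M+\gamma^2I)^{-1/2}$ is $1/\gamma$-Lipschitz in spectral norm (Appendix A.4). Let $M$ and $\widehat M$ be exponential moving averages of $G^t$ and $\widehat G^t$, taken along the same iterates and from the same initial value. Then

$$\|O_\gamma(M)-O_\gamma(\widehat M)\|\le\gamma^{-1}\max_t\|G^t-\widehat G^t\| .$$

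Thus the compressed update is accurate in every direction once $\gamma$ is well above the bound of Theorem 2.

**Remark 2 (Bases from momentum).** Uncompressed Muon has $G^t=M^{t+1}-\beta M^t$. Bases with level at most $\theta$ on two consecutive momenta therefore have level at most $2\theta$ on $G^t$. Hence the bases in Theorem 1 may also be extracted from momentum states.

The first stage of the proof also gives a Frobenius bound with constant history. Define

$$\Psi_h(G)=\sum_j\min\{\sigma_j(G)^2,h^2\}=\min_{Y}\big\{\|G-Y\|_F^2+h^2\operatorname{rank}Y\big\}.$$

This is the cost of an SVD that also chooses its rank after seeing $G$ and pays $h^2$ per direction.

**Theorem 3 (Five gradients in Frobenius norm).** *Suppose Assumption 1 holds, fix the iterate, and let $h>0$ satisfy $h\ge6\rho$. Let $U,V$ span the left and right singular vectors of $G_1,\dots,G_5$ whose singular values exceed $h$. Each basis has at most $5\,\mathbb E\Psi_h(G)/h^2$ columns in expectation, and*

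$$\mathbb E\|G-\Pi(G)\|_F^2\le441\,\mathbb E\Psi_h(G).$$

## 5 Lower Bounds

In this section $m=n$ and the iterate is fixed.

### 5.1 Sketches without history

**Theorem 4 (History is necessary).** *Let $n$ be sufficiently large, and let $1\le v\le(n/120)^2$. Let $\mathcal S:\mathbb R^{n\times n}\to\mathbb R^v$ be a random linear map with a fixed law, independent of the gradient. There is a gradient distribution satisfying Assumption 1, with $\rho\le1$ and $\mathbb E\sigma_2(G)\le3$, for which every decoder $\widehat G=\widehat G(\mathcal S,\mathcal S(G))$ satisfies*

$$\Pr\Big[\|G-\widehat G\|\ge\frac{n}{40\sqrt v}\Big]\ge\frac23 .$$

*The decoder may depend on the distribution.*

On this distribution, take Algorithm 1 with $q=2$ and $\delta=1/n$. After $O(\log^2n)$ steps, it attains error $O(\log n)$ with $O(n\log n)$ values per step. A data-independent sketch needs $\Omega(n^2/\log^2n)$ values to guarantee the same error. Giving history only to the decoder does not help, since the decoder already knows the distribution.

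### 5.2 History length and projection shape

**Proposition 1.** *Each distribution below satisfies Assumption 1, and the bases are independent of the new gradient $G$.*

*(a) Let $3\le q\le n/2$, let $K\ge1$ be any integer, and suppose $\kappa=(q/3)^{1/K}/3\ge1$. Consider any rule that maps $K$ past gradients to bases with at most $n/80$ columns. For some distribution with $\rho\le1$ and $\sigma_{q+1}(G)\le1$, we have $\|G-\Pi(G)\|\ge\kappa/20$ with probability at least $2/3$.*

*(b) There is a distribution with $\rho=1$ and $\operatorname{rank}G\le2$ with the following property. If $U$ has $r$ columns, then every reconstruction whose columns lie in its span has $\mathbb E\|G-\widehat G\|^2\ge n-r-1$. The same holds for rows and $V$.*

*(c) For every $\rho>0$, there is a distribution with $\operatorname{rank}G=1$ for which every cross with at most $n/2$ columns per basis has $\mathbb E\|G-\Pi(G)\|^2\ge\rho^2/4$.*

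For $q=\lceil\sqrt n\rceil$, part (a) shows that the conclusion of Theorem 1 requires $\Omega(\log n/\log\log n)$ past gradients. Part (b) shows that a square core or a one-sided projection needs $\Omega(n^2)$ values to reach that conclusion. It concerns the projection alone, without a residual channel. Part (c) shows that a term of order $\rho$ cannot be removed.

## 6 Conclusion

For sums of independent bounded gradients, logarithmically many past minibatches determine a linear projection whose spectral error is comparable to that of a fresh truncated SVD, up to a per-example term. This gives history bases a nearly quadratic communication advantage over data-independent sketches. The guarantee requires the two strips beside the core as well as the core itself.

We report no experiments, and our value of $K$ is too large for direct use. The drift term is useful only when gradients change little over $O(\log^2d)$ steps. We bound reconstruction error and do not settle whether StructMuon's omitted-gradient term decays for fixed momentum. The $\log\log n$ gap in history length also remains open.

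## A Appendix

### A.1 Preliminaries

We use three standard facts without comment. For orthogonal projectors, $\sigma_j(PXQ)\le\sigma_j(X)$. Eigenvalues are monotone in the semidefinite order. For every square matrix, $\sum_j|\lambda_j(A)|^4\le\|A\|_4^4$. We also use two published results.

**Property 1 (Matrix Bernstein; Tropp, 2012).** *Let $T$ be a sum of independent, centered, symmetric $d\times d$ matrices of norm at most $\rho$, with $\|\mathbb ET^2\|\le\nu$. Then*

$$\Pr[\|T\|\ge x]\le2d\exp\big(-x^2/(2\nu+2\rho x/3)\big).$$

**Property 2 (Halko et al., 2011, Corollary 10.10 with rank and oversampling $q$).** *Let $S\in\mathbb R^{m\times n}$ and $2\le q\le\min(m,n)/2$. Let $\Omega\in\mathbb R^{n\times2q}$ be standard Gaussian, and let $U=\operatorname{orth}((SS^\top)^jS\Omega)$. Then*

$$\mathbb E\|(I-UU^\top)S\|\le\Big(1+\sqrt{\tfrac q{q-1}}+e\sqrt{\tfrac{2\min(m,n)}q}\Big)^{1/(2j+1)}\sigma_{q+1}(S).$$

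The bracket is at most $6\sqrt d$. For $2j+1=\ell$, the bound is therefore at most $2\sigma_{q+1}(S)$.

For a complex $m\times n$ matrix $Z$, define

$$L_Z=(I+ZZ^*)^{-1/2},\qquad R_Z=(I+Z^*Z)^{-1/2},\qquad Z^\sharp=R_Z^2Z^*,$$

$$\varphi(Z)=\operatorname{tr}(Z^\sharp Z)=\sum_j\frac{\sigma_j(Z)^2}{1+\sigma_j(Z)^2}.$$

### A.2 Auxiliary lemmas

**Lemma 1 (Four phases).** *For complex $m\times n$ matrices $Z,H$ with $\|H\|\le1/6$,*

$$\frac14\sum_{z^4=1}\operatorname{Re}\operatorname{tr}\big((Z+zH)^\sharp zH\big)\ge\frac12\|L_ZHR_Z\|_F^2 .$$

*Proof.* Write $L=L_Z$ and $R=R_Z$. Set $E=LHR$ and $A=RZ^*HR$. Both have norm at most $1/6$. Since $ZR^2Z^*+L^2=I$, we have $A^*A+E^*E=RH^*HR$. Therefore

$$R\big(I+(Z+zH)^*(Z+zH)\big)R=(I+zA)^*(I+zA)+|z|^2E^*E .$$

Let $F(Z)=\log\det(I+Z^*Z)$. Its derivative in direction $H$ is $2\operatorname{Re}\operatorname{tr}(Z^\sharp H)$. Taking determinants gives, for $|z|<6$,

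$$F(Z+zH)=F(Z)+\log|\det(I+zA)|^2+F\big(zE(I+zA)^{-1}\big).$$

Fix $|z|=1$, replace $z$ by $uz$, and differentiate at $u=1$. Put $J=(I+zA)^{-1}$ and $Y=zEJ$. The derivative of the last argument is $zEJ^2=YJ$, so

$$\operatorname{Re}\operatorname{tr}\big((Z+zH)^\sharp zH\big)=\operatorname{Re}\operatorname{tr}(zAJ)+\operatorname{Re}\operatorname{tr}(Y^\sharp YJ).\tag{1}$$

We have $\|J-I\|\le1/5$, $\|Y\|\le1/5$ and $\|Y\|_F\ge\frac67\|E\|_F$. The matrix $Y^\sharp Y$ is positive semidefinite, with trace at least $\frac{25}{26}\|Y\|_F^2$. Thus the second term of (1) is at least

$$\tfrac45\cdot\tfrac{25}{26}\cdot\tfrac{36}{49}\|E\|_F^2\ge0.56\|E\|_F^2 .$$

The average of the first term over $z^4=1$ is $-\sum_{k\ge1}\operatorname{Re}\operatorname{tr}A^{4k}$. Its absolute value is at most $(1-6^{-4})^{-1}\sum_j|\lambda_j(A)|^4$. Since $R^{1/2}Z^*=Z^*L^{1/2}$,

$$R^{1/2}AR^{-1/2}=(RZ^*)(L^{1/2}HR^{1/2}),\qquad\|RZ^*\|\le1 .$$

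Consequently,

$$\sum_j|\lambda_j(A)|^4\le\|L^{1/2}HR^{1/2}\|_4^4=\operatorname{tr}\big((H^*E)^2\big)\le\|H^*E\|_F^2\le\tfrac1{36}\|E\|_F^2 .$$

The averaged first term is therefore at least $-0.03\|E\|_F^2$. Adding the two bounds proves the claim. □

**Lemma 2 (Four gradients).** *Let $G_1,\dots,G_4,G$ be independent copies of a gradient satisfying Assumption 1. Let $h>0$ satisfy $h\ge6\rho$. Put $\Xi=G-\mathbb EG$ and $Z=(4h)^{-1}\sum_{a=1}^4\mathrm i^aG_a$. Then*

$$\mathbb E\|L_Z\Xi R_Z\|_F^2\le12h^2\,\mathbb E\varphi(Z).\tag{2}$$

*Moreover, if orthogonal projectors $P,Q$ satisfy $\|PG_a\|\le h$ and $\|G_aQ\|\le h$ for $a\le4$, then every matrix $X$ satisfies*

$$\|PXQ\|_F\le2\|L_ZXR_Z\|_F.\tag{3}$$

*Proof.* Let $g_{a,b}$ be the $b$th summand of $G_a$. Then $Z=\sum_bH_b$, where $H_b=(4h)^{-1}\sum_a\mathrm i^ag_{a,b}$. The $H_b$ are independent. The means cancel, so $H_b$ is centered and $\|H_b\|\le\rho/h\le1/6$. A cyclic shift of $a$ shows that $\mathrm iH_b$ has the same law as $H_b$.

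Let $(H_b')$ be an independent copy of $(H_b)$. Apply Lemma 1 at $Z-H_b$, which is independent of $H_b$. This gives

$$\mathbb E\varphi(Z)=\sum_b\mathbb E\operatorname{Re}\operatorname{tr}(Z^\sharp H_b)\ge\frac12\sum_b\mathbb E\|L_{Z-H_b}H_b'R_{Z-H_b}\|_F^2 .$$

For every vector $x$,

$$\|x\|^2+\big(\|Z^*x\|+\tfrac16\|x\|\big)^2\le\tfrac{43}{36}\big(\|x\|^2+\|Z^*x\|^2\big).$$

Inverting the corresponding matrix inequality yields $L_Z^2\preceq\frac{43}{36}L_{Z-H_b}^2$, and the same holds for $R$. The quantity $\|LXR\|_F^2=\operatorname{tr}(L^2XR^2X^*)$ is monotone in both $L^2$ and $R^2$. Since $(43/36)^2\le3/2$,

$$\mathbb E\varphi(Z)\ge\frac13\sum_b\mathbb E\|L_ZH_b'R_Z\|_F^2=\frac13\cdot\frac4{16h^2}\,\mathbb E\|L_Z\Xi R_Z\|_F^2 .$$

The equality uses the orthogonality of independent centered summands. This proves (2).

For (3), note that $\|PZ\|\le1$. Hence $\|PL_Z^{-1}\|^2=\|P(I+ZZ^*)P\|\le2$. Likewise, $\|R_Z^{-1}Q\|^2\le2$. □

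The next lemma estimates only the part of the variance above a threshold. Its error is proportional to that part, regardless of how much variance lies below the threshold.

**Lemma 3 (Excess variance).** *Let $c>0$. Let $T=\sum_bH_b$ be a sum of independent, centered, real symmetric matrices with $\|H_b\|^2\le c$. Put $Y=\mathbb ET^2$ and $D=(Y-cI)_+$. Let $T_1,\dots,T_J$ be independent copies of $T$. Let $\mathcal P$ be any random orthogonal projector, and let $\mathcal E$ be an event on which $\max_a\|T_a\mathcal P\|\le h'$. Then*

$$\Big(\mathbb E\big[\mathbf 1_{\mathcal E}\|D\mathcal P\|_F^2\big]\Big)^{1/2}\le\Big(\sqrt{3/J}+h'/\sqrt c\Big)\|D\|_F .$$

*Proof.* Work in an eigenbasis of $Y$, with eigenvalues $y_i$. Let $\Gamma$ be diagonal, with $\gamma_i=1-c/y_i$ if $y_i>c$ and $\gamma_i=0$ otherwise. Then $\Gamma Y=D$, and

$$\mathbb E\|\Gamma T\|_F^2=\sum_i\gamma_i^2y_i\le\|D\|_F^2/c.\tag{4}$$

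The numbers $w_{ij}=\mathbb ET_{ij}^2$ are symmetric and have row sums $y_i$. Since $(\gamma_i^2-\gamma_j^2)(y_i-y_j)\ge0$,

$$\mathbb E\operatorname{tr}(\Gamma TYT\Gamma)=\sum_{i,j}w_{ij}\gamma_i^2y_j\le\sum_{i,j}w_{ij}\gamma_i^2y_i=\|D\|_F^2.\tag{5}$$

Now expand

$$\Gamma T^2-D=\sum_b\Gamma(H_b^2-\mathbb EH_b^2)+\sum_{b<b'}\Gamma(H_bH_{b'}+H_{b'}H_b).$$

These terms are mutually orthogonal in $L^2$. By (4) and (5),

$$\begin{aligned}\mathbb E\|\Gamma T^2-D\|_F^2&\le\sum_b\mathbb E\|\Gamma H_b^2\|_F^2+2\sum_{b\ne b'}\mathbb E\|\Gamma H_bH_{b'}\|_F^2\\&\le c\,\mathbb E\|\Gamma T\|_F^2+2\,\mathbb E\operatorname{tr}(\Gamma TYT\Gamma)\le3\|D\|_F^2 .\end{aligned}$$

On $\mathcal E$,

$$\|D\mathcal P\|_F\le\Big\|D-\frac1J\sum_a\Gamma T_a^2\Big\|_F+\frac{h'}J\sum_a\|\Gamma T_a\|_F .$$

The right side does not involve $\mathcal P$. Taking its $L^2$ norm proves the lemma. □

### A.3 Proof of Theorem 1

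Set

$$h=384\theta+6\rho,\qquad c=32h^2,\qquad k=\lceil\log_2(144d^2/\delta)\rceil .$$

If $h=0$, the gradient is deterministic and has level zero, so the claim is immediate. Assume $h>0$. Call $G_a$ *good* if $\operatorname{lev}(G_a;U_a,V_a)\le h$. By Markov's inequality, $G_a$ fails to be good with conditional probability at most $1/384$.

Let $\overline X=\begin{pmatrix}0&X\\X^\top&0\end{pmatrix}$ denote the symmetric dilation, and let $\Xi=G-\mathbb EG$. As the gradients arrive, let $P,Q$ project onto the orthogonal complements of all bases collected so far. Put $\mathcal P=\operatorname{diag}(P,Q)$. These projectors decrease. Once a good $G_a$ has arrived, every later projector satisfies $\|\overline{G_a}\mathcal P\|\le h$.

For a fixed $\mathcal P$, define

$$\mathcal V(\mathcal P)=\mathbb E(\mathcal P\overline\Xi\mathcal P)^2,\qquad D(\mathcal P)=(\mathcal V(\mathcal P)-cI)_+,\qquad\Phi(\mathcal P)=\|D(\mathcal P)\|_F .$$

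If $\mathcal P'\preceq\mathcal P$, then

$$\mathcal V(\mathcal P')\preceq\mathcal P'\mathcal V(\mathcal P)\mathcal P'\preceq cI+\mathcal P'D(\mathcal P)\mathcal P' .$$

Consequently,

$$\Phi(\mathcal P')\le\|D(\mathcal P)\mathcal P'\|_F\le\Phi(\mathcal P).\tag{6}$$

We split the $K=101k$ gradients into three stages.

*Stage 1: removing the scale of the noise.* Use $k$ groups of four gradients. Condition on the history before one group, and let $\mathcal P'$ be the projector after it. Let $\mathcal E$ be the event that all four gradients are good.

We have $\operatorname{tr}\mathcal V(\mathcal P')=2\,\mathbb E_\Xi\|P'\Xi Q'\|_F^2$ and $\varphi\le d/2$. Lemma 2 therefore gives

$$\mathbb E[\mathbf 1_{\mathcal E}\operatorname{tr}\mathcal V(\mathcal P')]\le48h^2d .$$

Thus, with conditional probability at least $1-\frac14-\frac4{384}\ge\frac12$,

$$\Phi(\mathcal P')\le\operatorname{tr}\mathcal V(\mathcal P')\le192h^2d=6cd .$$

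By (6), this bound on $\Phi$ persists. It holds at the end of the stage except with probability $2^{-k}\le\delta/4$.

*Stage 2: contracting the excess variance.* Use $k$ groups of $96$ gradients. Condition on the history before one group. Let $\mathcal P$ and $\mathcal P'$ be the projectors before and after it. Number its gradients from $1$ to $96$, and set

$$T_a=\mathcal P\,(\overline{G_{2a-1}}-\overline{G_{2a}})\,\mathcal P/\sqrt2,\qquad a=1,\dots,48 .$$

These matrices are independent and identically distributed, with $\mathbb ET_a^2=\mathcal V(\mathcal P)$. Their independent centered summands have squared norm at most $2\rho^2\le c$.

Let $\mathcal E$ be the event that all $96$ gradients are good. It has probability at least $3/4$, and on it $\|T_a\mathcal P'\|\le\sqrt2h$. Lemma 3 and (6) give

$$\mathbb E\,\Phi(\mathcal P')^2\le\Big(\frac14+\frac14\Big)^2\Phi(\mathcal P)^2+\Pr(\mathcal E^c)\,\Phi(\mathcal P)^2\le\frac12\Phi(\mathcal P)^2 .$$

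Let $\mathcal P_*$ be the projector at the end of this stage. Given success in Stage 1, Markov's inequality yields

$$\Pr[\Phi(\mathcal P_*)>c]\le36d^2\,2^{-k}\le\delta/4 .$$

On the complementary event, $\|\mathcal V(\mathcal P_*)\|\le2c=64h^2$.

*Stage 3: the mean and the new gradient.* Condition on a successful history through Stage 2. The remaining $k$ gradients and $G$ are independent of that history. Write $\Xi_a=G_a-\mathbb EG$.

By Property 1 and a union bound, except with probability $\delta/4$, the matrix $\mathcal P_*\overline\Xi\mathcal P_*$ and the $k$ matrices $\mathcal P_*\overline{\Xi_a}\mathcal P_*$ all have norm at most

$$x=C'(h\sqrt\Lambda+\rho\Lambda).$$

Here $C'$ is absolute, because $\log(8d(k+1)/\delta)=O(\Lambda)$. Except with probability $384^{-k}\le\delta/4$, at least one of these $G_a$ is good. For that index and the final projectors $P,Q$,

$$\|PGQ\|\le\|PG_aQ\|+\|P\Xi_aQ\|+\|P\Xi Q\|\le h+2x .$$

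The four failure probabilities sum to at most $\delta$. Substituting $h$ and using $\Lambda\ge1$ completes the proof. □

### A.4 Proofs of the remaining upper bounds

*Proof of Corollary 1.* Let $E=C(\theta\sqrt\Lambda+\rho\Lambda)$. On the event of Theorem 1, $\sigma_j(PGQ)\le\min\{E,\sigma_j(G)\}$ for every $j$. Hence

$$\|PGQ\|_p^p\le\tau(G)+q_0E^p\le\tau(G)+q_0(2C\sqrt\Lambda)^p\theta^p+q_0(2C\rho\Lambda)^p .$$

By Jensen's inequality, $\theta^p\le\mathbb E\sigma_{q+1}(G)^p\le\mathbb E\tau(G)/(q-q_0)$. The choice of $q$ gives the claim. □

*Proof of Theorem 2.* Let $t_1<\dots<t_K$ be the steps whose stored gradients supply the bases used at step $t$. Then

$$t_{a+1}=t_a+\ell,\qquad t_K+\ell\le t<t_1+W .$$

Condition on $\mathcal F_{t_1}$ and put $X=X^{t_1}$. Evaluate the same batches at this frozen iterate:

$$G_a=G(X,\zeta^{t_a}),\qquad G=G(X,\zeta^t).$$

These are independent copies of one gradient. They satisfy the filtration conditions of Theorem 1 with $\mathcal H_a=\mathcal F_{t_1+a\ell}$. By Assumption 2, each differs from the corresponding actual gradient by at most $W\Delta$ in spectral norm. The values of $s$ at any two iterates in this window also differ by at most $W\Delta$.

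Let $S=G^{t_a}$, write $\ell=2j+1$, and let $\Omega',\Omega$ be the initial values of $\tilde U,\tilde V$. After $\ell$ steps, the listed bases $U_a,V_a$ span the columns of $(SS^\top)^jS\Omega$ and $(S^\top S)^jS^\top\Omega'$. Applying Property 2 to $S$ and $S^\top$ gives

$$\mathbb E[\operatorname{lev}(G_a;U_a,V_a)\mid\mathcal H_{a-1}]\le4s(X^{t_a})+W\Delta\le4s(X)+5W\Delta .$$

Apply Theorem 1 with $\theta=4s(X)+5W\Delta$. The result follows from $\theta\le4s(X^t)+9W\Delta$ and $\|PG^tQ\|\le\|PGQ\|+W\Delta$. □

*Proof of the Lipschitz bound in Remark 1.* The dilation of $O_\gamma(M)$ is $f(\overline M)$, where

$$f(x)=\frac{x}{\sqrt{x^2+\gamma^2}}=\frac2\pi\int_0^\infty\operatorname{Re}\Big(x-\mathrm i\sqrt{\gamma^2+u^2}\Big)^{-1}du .$$

By the resolvent identity, the integrand is $(\gamma^2+u^2)^{-1}$-Lipschitz on symmetric matrices in spectral norm. Integrating gives the constant $1/\gamma$. □

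*Proof of Theorem 3.* Split $G_a=G_a^>+G_a^\le$ according to whether its singular values exceed $h$. Then

$$\Psi_h(G_a)=h^2\operatorname{rank}G_a^>+\|G_a^\le\|_F^2 ,$$

which proves the bound on the number of columns.

Take $Z$ from Lemma 2. For every $Z_0$, we have $\varphi(Z)\le\operatorname{rank}Z_0+\|Z-Z_0\|_F^2$. Choose $Z_0=(4h)^{-1}\sum_{a\le4}\mathrm i^aG_a^>$. The means of the four independent tails cancel, so

$$\mathbb E\varphi(Z)\le4\,\mathbb E\operatorname{rank}G_1^>+\frac{\mathbb E\|G_1^\le\|_F^2}{4h^2}\le\frac{4\,\mathbb E\Psi_h(G)}{h^2}.$$

The difference $G-G_5$ is centered, is independent of $Z$, and has twice the covariance of $\Xi$. Inequality (3) holds pointwise, so it applies although $P,Q$ depend on $G_5$. Together with (2), it gives

$$\mathbb E\|P(G-G_5)Q\|_F^2\le384\,\mathbb E\Psi_h(G).$$

Also, $\sigma_j(PG_5Q)\le\min\{h,\sigma_j(G_5)\}$, so $\|PG_5Q\|_F^2\le\Psi_h(G_5)$. The triangle inequality in $L^2$ and $(\sqrt{384}+1)^2\le441$ finish the proof. □

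### A.5 Proofs of the lower bounds

Two constructions below use finitely many independent Gaussian variables. To satisfy Assumption 1, replace each by a normalized sum of many independent centered uniform variables, with the same variance. The resulting summands tend to zero in norm. By the local limit theorem and Scheffé's lemma, the joint law converges in total variation. Expected norms converge as well, because second moments stay bounded. It therefore suffices to prove the Gaussian statements with probability $3/4$ in place of $2/3$.

*Proof of Theorem 4.* The value $\mathcal S(G)$ is equivalent to the inner products of $G$ with at most $v$ Frobenius-orthonormal matrices $S_i$. Since $\sum_j\sum_i\|S_ie_j\|^2\le v$, some coordinate vector $w$ satisfies $\mathbb E\sum_i\|S_iw\|^2\le v/n$.

Set $\alpha=n/(10\sqrt v)\ge12$ and

$$G=E+\alpha xw^\top ,$$

where the matrix $E$ and the vector $x$ have independent $N(0,1/n)$ entries. Then $\mathbb E\sigma_2(G)\le\mathbb E\|E\|\le2$, and $\|E\|\le3$ with probability $1-o(1)$.

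Given $\mathcal S$, the observations are $\alpha\langle x,S_iw\rangle$ plus independent $N(0,1/n)$ noise. The posterior of $x$ is therefore Gaussian, with covariance

$$n^{-1}(I+A)^{-1},\qquad A=\alpha^2\sum_i(S_iw)(S_iw)^\top .$$

We have $\mathbb E\operatorname{tr}A\le n/100$, so $\operatorname{tr}A\le n/10$ with probability at least $0.9$. On this event, the posterior variance is at least $1/(2n)$ in at least $0.9n$ eigendirections. A Gaussian gives the most mass to a ball of fixed radius when the ball is centered at its mean. Hence every estimate $\widehat x$ satisfies, on this event,

$$\Pr\big[\|x-\widehat x\|\le\tfrac12\ \big|\ \mathcal S,\mathcal S(G)\big]\le\Pr\big[\chi^2_{\lceil0.9n\rceil}\le n/2\big]=o(1).$$

If $\|G-\widehat G\|<\alpha/4$ and $\|E\|\le3$, then $\widehat x=\widehat Gw/\alpha$ is within $1/2$ of $x$. Thus $\|G-\widehat G\|\ge\alpha/4$ with probability at least $0.9-o(1)$, uniformly over decoders. □

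*Proof of Proposition 1.* (a) Choose a uniformly random set of $q$ *heavy* coordinates. Given this set, let $G$ be diagonal with independent entries. The heavy entries are $N(0,\kappa^2)$, and the others are uniform on $[-1,1]$. Then $\sigma_{q+1}(G)\le1$.

On $[-1,1]$, the heavy density is at least $1/(6\kappa)$. The law of the $K$ observations of a heavy coordinate is therefore a mixture that gives weight $(3\kappa)^{-K}=3/q$ to the uniform law on $[-1,1]^K$. Call the coordinate *hidden* if this component is selected. A hidden coordinate exists with probability at least $1-e^{-3}>0.95$.

When one exists, choose a hidden coordinate $j$ uniformly. Condition on the past gradients, the randomness of the rule, and the set of heavy coordinates that are not hidden. By symmetry, $j$ is uniform on the remaining coordinates, of which there are at least $n/2$. At most $n/20$ indices $i$ have $\|U^\top e_i\|^2>1/2$ or $\|V^\top e_i\|^2>1/2$. Thus $\|Pe_j\|\,\|Qe_j\|\ge1/2$ with probability at least $0.9$.

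In that case, put $u=Pe_j/\|Pe_j\|$ and $u'=Qe_j/\|Qe_j\|$. The variable $u^\top Gu'=u^\top PGQu'$ has an independent Gaussian summand of standard deviation at least $\kappa/2$. Its absolute value is therefore at least $\kappa/20$ with probability at least $0.92$. The overall probability exceeds $3/4$, so the same holds for some fixed heavy set.

(b) With independent random signs, let

$$G=\sum_{j\ge2}\big(\epsilon_je_je_1^\top+\epsilon_j'e_1e_j^\top\big).$$

If $P\widehat G=0$, then $\|G-\widehat G\|\ge\|PGe_1\|$. Moreover,

$$\mathbb E\|PGe_1\|^2=\mathbb E\operatorname{tr}\big(P(I-e_1e_1^\top)\big)\ge n-r-1 .$$

The argument for rows is symmetric.

(c) Take $B=1$ and $G=\rho\,xy^\top$, where $x,y$ are independent uniform unit vectors. Given the bases,

$$\mathbb E\|PGQ\|^2=\rho^2\,\frac{\operatorname{tr}P}{n}\cdot\frac{\operatorname{tr}Q}{n}\ge\frac{\rho^2}4 .\qquad\square$$
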